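# When Can a Nearly Isometric Generator Hide a Factor?

Claude

*Autonomous unpublished manuscript*

## Abstract

Horan, Richardson and Weiss proved that independent factors can be recovered without labels if the generator is a local isometry and the factors are non-Gaussian enough for linear ICA. How exact must the isometry be? For all large $d$ we construct two models that generate the same data from $d$ independent factors, only one of which is Gaussian. The first generator is an isometry and the second has distortion $O(1/\log d)$ at every point, yet no coordinate of the second model predicts the Gaussian factor of the first. We also prove matching upper bounds. Consider factors of full support that are Lipschitz images of Gaussians, with variances bounded below. If one has small fourth cumulant $\kappa$ and the fourth cumulants of the others are bounded away from zero, then its worst-case error at uniform distortion $\epsilon$ is of order

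$$\min\Big\{1,\ \frac{\epsilon}{|\kappa|+1/\log d}\Big\}.$$

All results concern identifiability from infinite data.

## 1 Introduction

Consider images controlled by a Gaussian factor $z_1$, say brightness, and by independent angles $z_2,\dots,z_d$, each uniform on $[-\pi,\pi]$. Can brightness be recovered from unlabeled images?

For an unrestricted nonlinear generator it cannot [9, 13]. For a locally isometric generator it can. Horan et al. [8] show that Hessian Eigenmaps (HLLE) find the factors up to a linear map, and linear ICA removes this map whenever at most one factor is Gaussian [6]. They argue for the relevance of this result by appealing to approximate isometry, and later work gives error bounds for approximate isometries with constants that depend on the dimension [4, 15].

Our example contains a competitor to brightness that linear ICA never sees:

$$S=\sqrt{\tfrac{2}{d-1}}\ \sum_{k\ge2}\cos z_k .$$

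This statistic is nearly Gaussian, its gradient typically has nearly unit length, and its Hessian is small. It therefore behaves like a second Gaussian coordinate. We show that $z_1$ and $S$ can be rotated into one another by a map that preserves the latent distribution *exactly* and changes every length by a factor $1+O(1/\log d)$. Each angle moves by only $O(d^{-1/2})$ in root mean square, but brightness is no longer represented by any coordinate.

Thus the theorem of [8] has no version that protects every factor at a distortion independent of $d$. Section 2 gives the construction. Section 3 shows that, for regular factors of full support, it is optimal in the distortion, the dimension and the kurtosis simultaneously.

## 2 Vanishing distortion + one Gaussian factor can defeat disentanglement

We define the models and the error, and then state the result. Throughout, $\|\cdot\|_p$ is the $L^p$ norm, $\|\cdot\|$ is the operator norm, and $\kappa_r$ is the $r$th cumulant.

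**Regular factors:** Fix $L\ge1$. A random variable is *regular* if it has mean zero, has variance at least $L^{-2}$, and is distributed as an $L$-Lipschitz function of a standard Gaussian. For suitable $L$ this includes centered uniform laws. It also includes centered densities $e^{-\Lambda}$ with $\Lambda''\ge1/2$, which are $\sqrt2$-Lipschitz images of the Gaussian by Caffarelli's contraction theorem.

**Approximate local isometry:** An *$\epsilon$-isometric model* is a pair $(g,z)$. The vector $z$ has $d$ independent regular coordinates, so its support $\Omega$ is a product of closed intervals, which we call a box. The generator $g:\Omega\to\mathbb R^D$ is a $C^1$ homeomorphism onto a closed set, and its Jacobian satisfies

$$e^{-2\epsilon}I\preceq J^TJ\preceq e^{2\epsilon}I\quad\text{everywhere.}$$

Two such models $(g,z)$ and $(g_2,y)$ are *equivalent* if $g(z)$ and $g_2(y)$ have the same law. The generators then have the same image, namely the support of this law, and we take $y=h(z)$ with $h=g_2^{-1}\circ g$. Both $h$ and $h^{-1}$ have pointwise Lipschitz constant at most $e^{2\epsilon}$. Since boxes are convex,

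$$e^{-2\epsilon}|s-s'|\le|h(s)-h(s')|\le e^{2\epsilon}|s-s'|.\tag{1}$$

**Definition:** The error of $y$ on the factor $z_1$ is

$$\operatorname{err}(z_1;y)=\min_j\ \inf_f\ \frac{\|z_1-f(y_j)\|_2}{\|z_1\|_2}\in[0,1],$$

where $f$ ranges over measurable functions. As in [8], permutations and pointwise nonlinearities cost nothing.

**The background factors:** We need a regular density $\rho$ with $\kappa_4\neq0$ and a smooth function $\phi$, with $\phi'$ and $\phi''$ bounded, such that

$$(\rho\phi')'=-\rho\phi,\qquad E_\rho\phi=0,\qquad E_\rho\phi^2=E_\rho\phi'^2=1.\tag{2}$$

We use either of two choices.

* *Uniform.* Let $\rho$ be uniform on $[-\pi,\pi]$ and $\phi=\sqrt2\cos$.
* *Full support.* Let $G$ be standard Gaussian and $H_n$ the monic Hermite polynomials. Choose an odd, smooth, compactly supported $\beta$ with $E[H_3\beta(G)]\ne0$. Put $\phi_0(s)=s+\eta\beta(s)$ and $\rho\propto e^{-\Lambda}$, where $\Lambda'=(\phi_0''+\phi_0)/\phi_0'$. For small $\eta$, the density is even and $\Lambda''\ge1/2$. The normalization $\phi$ of $\phi_0$ satisfies (2), the last equality following by integration by parts.

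To check the kurtosis of the second choice, note that perturbing the potential $s^2/2$ by $\eta\Lambda_1$ changes $\kappa_4$ at the rate $-E[H_4\Lambda_1(G)]=-E[H_3\Lambda_1'(G)]$. Here $\Lambda_1'=\beta''-s\beta'+\beta$, so the rate is $2E[H_3\beta(G)]\neq0$. We fix a small $\eta\ne0$ once and for all.

**Theorem 1:** Let $d\ge3$ and $|\delta|\le1/2$. Let $z$ have independent coordinates, where $z_1$ has density proportional to $\exp(-t^2/2-\delta\cos t)$ and $z_2,\dots,z_d$ have density $\rho$. For each $\theta\in[0,\pi/2]$ there is a smooth diffeomorphism $h_\theta$ of $\Omega$ that preserves the law of $z$ and satisfies, with an absolute constant $C$:

(a) At every point, the logarithms of all singular values of $Dh_\theta$ are at most $C\theta(|\delta|+1/\log d)$ in absolute value.

(b) $\operatorname{err}(z_1;h_\theta(z))\ge\sin\theta-C\theta(|\delta|+d^{-1/2})$.

**Proof:** Write $z=(t,w)$, $m=d-1$ and $W(t)=t^2/2+\delta\cos t$. Let $P(w)=\prod_k\rho(w_k)$, and set

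$$S(w)=m^{-1/2}\sum_k\phi(w_k),\qquad Q=|\nabla S|^2.$$

Then $|\nabla S|\le C$, while $\|\nabla^2S\|$ and $|\nabla Q|$ are at most $Cm^{-1/2}$. By (2), $\operatorname{div}(P\nabla S)=-PS$.

*The flow.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put

$$R=(1+t^2+s^2)^{1/2},\qquad \psi(t,s)=\chi\big(\log R^2/\log m\big).$$

Thus $\psi=1$ for $R\le m^{1/8}$, $\psi=0$ for $R\ge m^{1/4}$, and

$$R|\nabla\psi|+R^2\|\nabla^2\psi\|\le C/\log m.\tag{3}$$

From now on $R$, $\psi$ and the derivatives of $\psi$ are evaluated at $(t,S(w))$. Define the vector field

$$V=(A,\ B\nabla S),\qquad A=-S\psi+Q\psi_s,\qquad B=W'\psi-\psi_t.$$

With $Z=e^{-W}P\psi\nabla S$ we have $e^{-W}PV=(\operatorname{div}_wZ,\,-\partial_tZ)$, which has zero divergence. The field $V$ is smooth and bounded. In the uniform case it is tangent to the faces of $\Omega$, because $\phi'(\pm\pi)=0$. Its flow $h_\theta$ therefore exists for all times and preserves both $\Omega$ and the law of $z$.

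*Distortion.* The four blocks of $DV$ are

$$\begin{aligned}
\partial_tA&=-S\psi_t+Q\psi_{st},\\
\nabla_wA&=(-\psi-S\psi_s+Q\psi_{ss})\nabla S+\psi_s\nabla Q,\\
\partial_t(B\nabla S)&=(W''\psi+W'\psi_t-\psi_{tt})\nabla S,\\
D_w(B\nabla S)&=(W'\psi_s-\psi_{st})\nabla S\,\nabla S^T+B\nabla^2S.
\end{aligned}$$

By (3), every term containing a derivative of $\psi$ has norm at most $C/\log m$. Since $|B|\le Cm^{1/4}$, the term $B\nabla^2S$ has norm at most $Cm^{-1/4}$. The remaining terms, $-\psi\nabla S$ and $W''\psi\nabla S$, occupy transposed positions, and $|W''-1|\le|\delta|$. Hence

$$\|DV+DV^T\|\le C(|\delta|+1/\log m).$$

A tangent vector $\xi$ carried by the flow obeys $\frac{d}{d\theta}|\xi|^2=\xi^T(DV+DV^T)\xi$. This gives (a).

*Entanglement.* Along the flow,

$$\tfrac{d}{d\theta}(t,S)=(A,BQ)=(-S,t)+N$$

for a remainder $N$. Where $R\le m^{1/8}$, we have $N=(0,\ t(Q-1)-\delta Q\sin t)$. Here $Q$ is independent of $t$, with mean $1$ and variance at most $C/m$. Elsewhere $|N|\le CR$, and

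$$E[R^2\mathbf 1_{R>m^{1/8}}]\le E[R^{10}]/m\le C/m,$$

since $S$ is a normalized sum of independent centered variables with all moments finite. So $\|N\|_2\le C\gamma$, where $\gamma=|\delta|+m^{-1/2}$. This bound holds at every time because the flow preserves the law.

Put $y=h_\theta(z)$ and $S_y=S(y_2,\dots,y_d)$. By variation of constants, $(y_1,S_y)$ is within $C\theta\gamma$ in $L^2$ of the rotation of $(z_1,S)$ by the angle $\theta$. In particular,

$$\|z_1-y_1\cos\theta-S_y\sin\theta\|_2\le C\theta\gamma.\tag{4}$$

The coordinates of $y$ are independent. So $y_1\cos\theta+S_y\sin\theta$ is at $L^2$ distance at least $\sqrt{1-1/m}\,\sin\theta$ from every function of a single $y_j$. As $\|z_1\|_2=1+O(|\delta|)$, (b) follows. ∎

Take $\delta=0$ and $\theta=\pi/2$, and compare the generators $g=\mathrm{id}$ and $g_2=h_\theta^{-1}$. They produce the same data from the same prior. The proof has four consequences.

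**The factor disappears.** By (4), $z_1$ has correlation $O(d^{-1/2})$ with every function of any single $y_j$. In the uniform case $\phi$ is even, so $z_1$ also has correlation $O(d^{-1/2})$ with every linear function of the whole vector $y$. Even recovery up to a linear map fails.

**No algorithm succeeds on both models.** The $d+1$ variables $z_1,\dots,z_d,y_1$ have pairwise correlations $O(d^{-1/2})$. For large $d$, one output coordinate cannot have absolute correlation above $3/4$ with two of them. So for any $d$-dimensional representation, one of the two models has a factor whose absolute correlation with every output coordinate is at most $3/4$.

**Averaged scores miss the failure.** For $k\ge2$ we have $|B\,\partial_kS|\le CRm^{-1/2}$, so $\|y_k-z_k\|_2=O(d^{-1/2})$. The Mean Correlation Coefficient (MCC) between $z$ and $y$ is therefore $1-O(1/d)$.

**Requiring nonzero kurtosis is not enough.** If we take $\delta=1/\log d$ instead, then for large $d$ every factor has nonzero kurtosis, because $d\kappa_4(z_1)/d\delta=-e^{-1/2}$ at $\delta=0$. The distortion is still $O(1/\log d)$, and the error still tends to $1$.

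## 3 Can a factor be hidden with less distortion?

The distortion in Theorem 1 has two parts, $|\delta|$ and $1/\log d$. The second might look like an artifact of the cutoff. We show that both are necessary. In Theorems 2 and 3, $(g,z)$ and $(g_2,y)$ are equivalent $\epsilon$-isometric models with $0<\epsilon\le1$ and $d\ge2$.

**Conventions:** Constants may depend on $L$, on the cumulant order $r$ and on the exponent $p$, but never on $d$. We write $O(\lambda)$ for a random variable or vector whose Euclidean length has $L^p$ norm at most $C_p\lambda$ for every finite $p$. Both theorems are trivial when $\epsilon$ exceeds a constant, so we assume that it is small. We multiply both latent vectors by $L$, which preserves (1). All variances are then at least $1$, so all sides of both boxes have length at least $2$.

Let $X$ be either latent vector. We use the Gaussian $L^p$ Poincaré inequality, which gives, for $p\geq 2$ and locally Lipschitz $\Phi$,

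$$\|\Phi(X)-E\Phi(X)\|_p\le C\,\|\nabla\Phi(X)\|_p.\tag{5}$$

Call a smooth function $F$ *flat* if $\|\nabla^2F\|\le C\epsilon$ on $\mathbb R^d$. Let $a=E\nabla F(X)$, and let $X^{(j)}$ be $X$ with its $j$th coordinate set to zero. For flat $F$, (5) and Taylor's formula give

$$\partial_jF(X)=a_j+O(\epsilon),\qquad F(X)=a_jX_j+F(X^{(j)})+O(\epsilon).\tag{6}$$

We write $\operatorname{cum}$ for joint cumulants and $U^{[n]}$ for $n$ copies of $U$. Joint cumulants are multilinear, and they vanish when their arguments split into two independent groups. We bound their error terms by Hölder's inequality.

The following two lemmas are proved in the supplementary material.

**Lemma 1:** Let $H:\Omega\to\Omega'$ be a bijection satisfying (1) between boxes with sides of length at least $2$. There is a flat $F$ such that, for $s,s'\in\Omega$:

(a) $|F(s)-H(s)_1|\le C\epsilon$ and $\big||\nabla F(s)|-1\big|\le C\epsilon$.

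(b) If $H(s')=H(s)+\tau e_1$, then $|s'-s-\tau\nabla F(s)|\le C\epsilon(1+\tau^2)$.

(c) If $\Omega=\mathbb R^d$, then $|\nabla F(s)-\nabla F(s')|\le C\epsilon\log(2+|s-s'|)$.

**Lemma 2:** Let $T$ be flat with $ET(X)=0$. Put $b=E\nabla T(X)$ and $\omega=\epsilon+\|\nabla T(X)\|_2$, and assume $\omega\le C$. For $r\ge3$,

$$\kappa_r(T(X))=\sum_jb_j^r\,\kappa_r(X_j)+O(\epsilon\omega).$$

### 3.1 The kurtosis term is necessary

**Theorem 2:** Suppose $\kappa=\kappa_r(z_i)\ne0$ for some $r\ge3$. Then there are an index $j$ and a sign such that $z_i=\pm y_j+O(\epsilon/|\kappa|)$. The other factors may be Gaussian, and the supports may be bounded.

**Proof:** Take $i=1$ and write $U=z_1$, $X=y$. Apply Lemma 1 to $H=h^{-1}$ and put $a=E\nabla F(X)$. Relabel $X$ so that $|a_1|$ is largest, and define

$$T(s)=F(0,s_2,\dots,s_d)-EF(X^{(1)}).$$

Put $b=E\nabla T(X)$, $\alpha=\|\nabla T(X)\|_2$ and $\omega=\epsilon+\alpha\le C$. We write $T$ for $T(X)$.

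Let $\Pi$ be the projection onto coordinates $2,\dots,d$. Flatness gives $\nabla T(X)=\Pi\nabla F(X)+O(\epsilon)$, so $b=\Pi a+O(\epsilon)$. Since $|a|\le1+C\epsilon$, every $b_j^2$ is at most $2/3$. The function $|\nabla T|$ is $C\epsilon$-Lipschitz, so (5) gives

$$|\nabla T(X)|=\alpha+O(\epsilon),\qquad T=O(\omega).$$

By (6) and centering,

$$U=a_1X_1+T+O(\epsilon).\tag{7}$$

We bound $\omega$ by computing $\operatorname{cum}(T,U^{[r-1]})$ in each of the two models.

*In the model $z$.* The point $X^0=h(0,z_2,\dots,z_d)$ is independent of $U$. Lemma 1(b) gives

$$X^0=X-U\nabla F(X)+O(\epsilon).\tag{8}$$

Hence $\Pi(X^0-X)=-U\nabla T(X)+O(\epsilon)=O(\omega)$. The function $T$ ignores the first coordinate, so Taylor's formula yields $T=\alpha^2U+T(X^0)+O(\epsilon\omega)$. Therefore

$$\operatorname{cum}(T,U^{[r-1]})=\alpha^2\kappa+O(\epsilon\omega).\tag{9}$$

*In the model $y$.* The variable $T$ is independent of $X_1$. By (7) and Lemma 2,

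$$\operatorname{cum}(T,U^{[r-1]})=\kappa_r(T)+O(\epsilon\omega)=\sum_{j\ge2}b_j^r\kappa_r(X_j)+O(\epsilon\omega).\tag{10}$$

*Comparison.* For $j\ge2$, equations (6) and (8) give

$$U=b_jX_j+F(X^{(j)})+O(\epsilon),\qquad X_j=b_jU+X_j^0+O(\epsilon).$$

Inserting each of these in turn into $\operatorname{cum}(U,X_j^{[r-1]})$ shows that

$$b_j\kappa_r(X_j)=b_j^{r-1}\kappa+O(\epsilon).$$

Multiply by $b_j^{r-1}$ and sum, using $\sum_j|b_j|^{r-1}\le|b|^2\le\alpha^2\le C\omega$. Together with (9) and (10), this gives

$$|\kappa|\Big(\alpha^2-\sum_jb_j^{2r-2}\Big)\le C\epsilon\omega.$$

The sum is at most $\sum_jb_j^4\le\frac23\alpha^2$, so $|\kappa|\alpha^2\le C\epsilon(\epsilon+\alpha)$. Since $|\kappa|\le C$, we obtain $\omega\le C\epsilon/|\kappa|$.

Finally, $\nabla F(X)=a_1e_1+O(\omega)$, so Lemma 1(a) gives $|a_1|=1+O(\omega)$. Now (7) reads $U=\pm X_1+O(\omega)$. ∎

### 3.2 The logarithmic term is necessary

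**Theorem 3:** Suppose $z$ has support $\mathbb R^d$ and $|\kappa_4(z_k)|\ge1/L$ for all $k\ge2$. Then, whatever the regular law of $z_1$, there are an index $j$ and a sign such that $z_1=\pm y_j+O(\epsilon\log d)$.

**Proof:** Put $\lambda=\epsilon\log d$ and $\sigma_k^2=Ez_k^2$. Theorem 2 matches each $z_k$, $k\ge2$, with a coordinate of $y$. The matches are distinct, since the $z_k$ are uncorrelated and $\epsilon$ is small. After relabeling and changing signs,

$$z_k=y_k+O(\epsilon)\qquad(k\ge2).$$

Let $U=y_1$ be the remaining coordinate. Apply Lemma 1 to $H=h$ and put $a=E\nabla F(z)$.

For an independent copy $z'$ of $z$,

$$\log(2+|z-z'|)\le\log(2+\sqrt d)+|z-z'|/\sqrt d=O(\log d).$$

So Lemma 1(c) gives $\nabla F(z)=a+O(\lambda)$. Let $z^0=h^{-1}(0,y_2,\dots,y_d)$, which is independent of $U$. By Lemma 1(a,b) and (5),

$$|a|=1+O(\lambda),\qquad U=\langle a,z\rangle+O(\lambda),\qquad z-z^0=Ua+O(\lambda).\tag{11}$$

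It remains to prove that $\sum_{k\ge2}a_k^2\le C\lambda^2$.

For $k\ge2$, equation (6) gives $a_k\sigma_k^2=E[Uz_k]+O(\epsilon)=O(\epsilon)$, since $U$ is independent of $y_k$. Then Lemma 1(b) and (6) give $z_k^0=z_k+O(\epsilon)=y_k+O(\epsilon)$. Define

$$\Psi(s)=\sum_{k\ge2}\beta_k(s_k^3-\mu_ks_k),\qquad \mu_k=\frac{Ez_k^4}{\sigma_k^2},\qquad\beta_k=-a_k\operatorname{sign}\kappa_4(z_k).$$

The variable $\Psi(z)$ is uncorrelated with every $z_j$ and has variance at most $C|\beta|^2$. By (11),

$$|E[U\Psi(z)]|\le C\lambda|\beta|.$$

On the other hand, $E[U\Psi(z^0)]=0$ and $\Psi(z)-\Psi(z^0)=\sum_{k\ge2}\beta_kq_k(z_k-z_k^0)$, where

$$q_k=z_k^2+z_kz_k^0+(z_k^0)^2-\mu_k=3y_k^2-\mu_k+O(\epsilon).$$

The vector $(\beta_kq_k)_k$ is $O(|\beta|)$. Independence of $U$ and $y_k$ gives

$$E[U^2q_k]=-E[U^2]\,\kappa_4(z_k)/\sigma_k^2+O(\epsilon).$$

Using (11) again, we find for some constant $c>0$ that

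$$E[U\Psi(z)]=\sum_{k\ge2}\beta_ka_kE[U^2q_k]+O(\lambda|\beta|)\ \ge\ (c-C\epsilon)|\beta|^2-C\lambda|\beta|.$$

Hence $|\beta|\le C\lambda$, and (11) gives $U=\pm z_1+O(\lambda)$. ∎

### 3.3 The sharp rate

Let $\mathcal E(\epsilon,\kappa,d)$ be the supremum of $\operatorname{err}(z_1;y)$ over equivalent $\epsilon$-isometric models in which $z$ has support $\mathbb R^d$, $\kappa_4(z_1)=\kappa$, and $|\kappa_4(z_k)|\ge1/L$ for all $k\ge2$.

**Theorem 4:** There are absolute constants $L_0,d_0,\kappa_0,c>0$ such that, for $L\ge L_0$, $d\ge d_0$, $|\kappa|\le\kappa_0$ and $0<\epsilon\le1$,

$$c\,\min\Big\{1,\frac{\epsilon}{|\kappa|+1/\log d}\Big\}\ \le\ \mathcal E(\epsilon,\kappa,d)\ \le\ C_L\,\min\Big\{1,\frac{\epsilon}{|\kappa|+1/\log d}\Big\}.$$

**Proof:** Theorems 2 and 3 give $\mathcal E\le C_L\min\{1,\epsilon/|\kappa|,\epsilon\log d\}$, which implies the upper bound.

For the lower bound, use Theorem 1 with the full-support $\rho$. Since $d\kappa_4(z_1)/d\delta\neq0$ at $\delta=0$, every small $\kappa$ is attained with some $|\delta|\le C|\kappa|$. Choose

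$$\theta=c'\min\{1,\ \epsilon/(|\kappa|+1/\log d)\}$$

with $c'$ small. By part (a), the generators $\mathrm{id}$ and $h_\theta^{-1}$ are both $\epsilon$-isometric. By part (b), the error is at least $\theta/2$ when $\kappa_0$ is small and $d_0$ is large. ∎

## 4 Related Work

The closest work is that of Buchholz and Schölkopf [4], who extended [8] to approximate isometries. For bounded latent supports they prove $\mathrm{MCC}\ge1-C\Theta^2$, where $\Theta$ is an integrated distortion and $C$ depends on the dimension and the latent law. Their hypothesis on the generator is weaker than ours. Our results concern individual factors and determine the dependence on dimension and kurtosis. Section 2 shows that a high MCC cannot give such a guarantee.

Nelson et al. [15] assume uniform bi-Lipschitz bounds, as we do. They obtain recovery up to a rigid motion with sup-norm error of order $\sqrt\epsilon$, with a dimension-dependent constant, and carry this error through ICA. Our bounds are in $L^p$ and are linear in $\epsilon$. Theorem 1 shows that some dependence on dimension is unavoidable under the usual ICA hypothesis.

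Logarithms are familiar in the geometry of near-isometries, beginning with John [10]. Kalton [11] proved that an $\epsilon$-quasi-isometry of the unit ball into $\mathbb R^d$ is within $C\epsilon(1+\log d)$ of an isometry, which is sharp by an example of Matoušková [14]. Lemma 1(c) and our slow cutoff belong to this line of ideas. Those results involve no latent distribution. On a ball of radius $\sqrt d$, where the data lie, Kalton's bound gives only $\epsilon\sqrt d\log d$.

Radius-dependent rotations as spurious ICA solutions go back to Hyvärinen and Pajunen [9], and measure-preserving flows were used by Buchholz et al. [3]. Without its cutoff, our vector field is a thermostat of Nosé–Hoover type [7, 12], with $z_1$ as the thermostat variable. Our contribution here is to make that flow a global near-isometry and use it to remove a factor.

The convex envelope in Lemma 1 is a known route to Ilmanen's insertion lemma [1, 2]. Lemma 2 adapts Chatterjee's second-order Poincaré method [5] and the cumulant calculus of Nourdin and Peccati [16] to functions in which single coordinates may have large influence.

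## 5 Conclusions and Limitations

With an exact isometry, a single Gaussian factor is as identifiable as any other. With an approximate isometry this is no longer so. In the class of Theorem 4, a factor can be lost once $\epsilon$ is of order $|\kappa|+1/\log d$, and it is determined up to a small error when $\epsilon$ is much smaller than this.

These are statements about infinite data, and we give no estimator. The upper bounds require a distortion bound at every point, and they require regular factors, which excludes tails heavier than Gaussian. The bound $\epsilon\log d$ also requires full support, so we do not claim that the uniform example is optimal among models with bounded background factors. Finally, Theorem 4 is a worst case over laws. Condition (2) matches an eigenvalue of the background's weighted Laplacian to the inverse variance of the Gaussian factor, and laws without such a resonance may be more stable.

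# Supplementary Material

## A Each coordinate of a near-isometry is almost flat

**Proof of Lemma 1:** Write $f(s)=H(s)_1$. Polarizing (1) gives, whenever $s,s+b,s+b'\in\Omega$,

$$\big|\langle H(s+b)-H(s),\,H(s+b')-H(s)\rangle-\langle b,b'\rangle\big|\le C\epsilon(|b|^2+|b'|^2).\tag{12}$$

We also need test directions that stay inside the box:

(∗) For every $s\in\Omega$ and $q\in\mathbb R^d$ there is $b$ with $|b|\le1$, $s+b\in\Omega$ and $|\langle q,b\rangle|\ge|q|/2$.

To see this, take $|q|=1$. Let $I$ be the set of $k$ for which $s_k+q_k$ lies in the $k$th side of $\Omega$. For $k\notin I$, the point $s_k-q_k$ lies in that side, because its length is at least $2$. One of $q\mathbf 1_I$ and $-q\mathbf 1_{I^c}$ works.

*Affine approximations.* For $s\in\Omega$ choose a sign $\sigma$ with $H(s)+\sigma e_1\in\Omega'$. Put

$$v(s)=\sigma\big(H^{-1}(H(s)+\sigma e_1)-s\big),\qquad \ell_s(\xi)=f(s)+\langle v(s),\xi-s\rangle.$$

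By (1) and (12),

$$\big||v(s)|-1\big|\le C\epsilon,\qquad |f(\xi)-\ell_s(\xi)|\le C\epsilon(1+|\xi-s|^2)\quad(\xi\in\Omega).\tag{13}$$

If $|s-s'|\le1$, then $|\ell_s-\ell_{s'}|\le C\epsilon$ on $\Omega\cap B(s,1)$, and (∗) gives $|v(s)-v(s')|\le C\epsilon$. Subdividing a segment gives $|v(s)-v(s')|\le C\epsilon(1+|s-s'|)$ in general. Combining this with the bound (13) on $|\ell_s(s)-\ell_{s'}(s)|$, we find $K=C\epsilon$ such that

$$|\ell_s(\xi)-\ell_{s'}(\xi)|\le K(1+|\xi-s|^2+|\xi-s'|^2)\qquad(s,s'\in\Omega,\ \xi\in\mathbb R^d).\tag{14}$$

*Construction of $F$.* Define

$$u(\xi)=K|\xi|^2+\inf_{s\in\Omega}\{\ell_s(\xi)+K+K|\xi-s|^2\}.$$

By (14), $u$ lies above each of the affine functions $K|\xi|^2+\ell_{s'}(\xi)-K|\xi-s'|^2$. So does its convex envelope $\bar u$. Consequently $F_0=\bar u-K|\xi|^2$ satisfies

$$|F_0(\xi)-\ell_s(\xi)|\le K(1+|\xi-s|^2)\qquad(s\in\Omega,\ \xi\in\mathbb R^d).$$

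The function $u$ is an infimum of quadratics with Hessian $4KI$, so

$$u(\xi+b)+u(\xi-b)-2u(\xi)\le4K|b|^2.$$

The value $\bar u(\xi)$ is the infimum of $\sum_i\lambda_iu(\xi_i)$ over convex combinations $\xi=\sum_i\lambda_i\xi_i$. Shifting all the $\xi_i$ by $\pm b$ shows that $\bar u$ obeys the same inequality. As $\bar u$ is convex, the second differences of $F_0$ are at most $2K|b|^2$ in absolute value.

Let $F$ be the convolution of $F_0$ with a smooth even probability density supported in the unit ball. Then

$$\|\nabla^2F\|\le2K,\qquad |F(\xi)-\ell_s(\xi)|\le K(2+|\xi-s|^2).$$

Taylor's formula on $B(s,1)$ gives $|\nabla F(s)-v(s)|\le CK$. This proves (a).

*Part (b).* Use (12) with $b'=s'-s$, and then (13). For every $|b|\le1$ with $s+b\in\Omega$, we get

$$|\langle s'-s-\tau v(s),b\rangle|\le C\epsilon(1+\tau^2).$$

Now apply (∗), and replace $v(s)$ by $\nabla F(s)$.

*Part (c).* If $\Omega=\mathbb R^d$, then $\Omega'$ is closed and, by invariance of domain, open. So $\Omega'=\mathbb R^d$. For $R\ge1$ put

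$$v_R(s)=\big(H^{-1}(H(s)+Re_1)-s\big)/R.$$

Part (b) gives $|v_1-\nabla F|\le C\epsilon$. By (12),

$$|f(s+b)-f(s)-\langle v_R(s),b\rangle|\le C\epsilon(R+|b|^2/R).$$

Let $|s-s'|\le R$ and $R'\in\{R,2R\}$. The affine approximations belonging to $(s,R)$ and $(s',R')$ then differ by at most $C\epsilon R$ on $B(s,R)$, so $|v_R(s)-v_{R'}(s')|\le C\epsilon$.

For arbitrary $s,s'$, start from $v_1(s)$, double $R$ until it exceeds $|s-s'|$, move to $s'$, and halve $R$ back to $1$. This takes at most $C\log(2+|s-s'|)$ steps, which proves (c). ∎

## B Cumulants of flat functions

**Proof of Lemma 2:** Write $X_j=u_j(G_j)$, with $G$ standard Gaussian and $|u_j'|\le C$. Let $G'$ be an independent copy of $G$, and put $G^t=tG+\sqrt{1-t^2}\,G'$ and $X_j^t=u_j(G^t_j)$. We use the Gaussian covariance identity

$$\operatorname{Cov}(A(G),B(G))=\int_0^1E\langle\nabla A(G^t),\nabla B(G)\rangle\,dt,$$

valid for locally Lipschitz $A,B$ whose gradients have polynomial growth. Set

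$$c_j=u_j'(G_j)u_j'(G_j^t),\qquad v=\nabla T(X),\qquad v^t=\nabla T(X^t),\qquad\Gamma_t=\sum_jc_jv_jv_j^t.$$

Write $T$ for $T(X)$. The identity gives $E[T^{n+1}]=n\int_0^1E[\Gamma_tT^{n-1}]\,dt$ for $n\ge1$. As formal power series in $\zeta$, this says $E[Te^{\zeta T}]=\zeta\int_0^1E[\Gamma_te^{\zeta T}]\,dt$. Dividing by $Ee^{\zeta T}$ and comparing coefficients yields

$$\kappa_r(T)=(r-1)\int_0^1\operatorname{cum}(\Gamma_t,T^{[r-2]})\,dt.\tag{15}$$

The same argument applied to $X_j$ gives

$$\kappa_r(X_j)=(r-1)\int_0^1\operatorname{cum}(c_j,X_j^{[r-2]})\,dt.\tag{16}$$

Decompose

$$\Gamma_t=\sum_jb_j^2c_j+\Phi,\qquad \Phi=\sum_jc_jq_j,\qquad q_j=v_jv_j^t-b_j^2.$$

Since $|\nabla T|$ is $C\epsilon$-Lipschitz, two applications of (5) give $T=O(\omega)=O(1)$. By (6), $T=b_jX_j+T(X^{(j)})+O(\epsilon)$, and $T(X^{(j)})$ is independent of $(c_j,X_j)$. So

$$\operatorname{cum}(c_j,T^{[r-2]})=b_j^{r-2}\operatorname{cum}(c_j,X_j^{[r-2]})+O(\epsilon).$$

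By (16), the sum $\sum_jb_j^2c_j$ contributes $\sum_jb_j^r\kappa_r(X_j)+O(\epsilon\omega^2)$ to (15). The contribution of $\Phi$ is at most $C\sup_t\sqrt{\operatorname{Var}\Phi}$. It remains to show that $\operatorname{Var}\Phi\le C\epsilon^2\omega^2$.

Put $m_j=Ev_j^2$, so that $\sum_jm_j\le\omega^2$. The gradient of $v_jv_j^t$ with respect to $(G,G')$ has length at most $C\epsilon(|v_j|+|v_j^t|)$. The Gaussian Poincaré inequality gives $\operatorname{Var}q_j\le C\epsilon^2m_j$. Also

$$|Eq_j|=|\operatorname{Cov}(v_j,v_j^t)|\le\operatorname{Var}v_j\le\min\{m_j,C\epsilon^2\}.$$

Therefore $\sum_jEq_j^2\le C\epsilon^2\omega^2$.

Apply the Efron–Stein inequality to the independent pairs $\xi_k=(G_k,G_k')$. In the $k$th term, separate $c_kq_k$ from $\Phi_k=\sum_{j\ne k}c_jq_j$, and apply the Poincaré inequality in $\xi_k$ to $\Phi_k$. This gives

$$\operatorname{Var}\Phi\le2\sum_kE(c_kq_k)^2+2\sum_kE|\nabla_{\xi_k}\Phi_k|^2.$$

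We have just bounded the first sum. For the second, let $M$ and $M^t$ be the Hessians of $T$ at $X$ and $X^t$ with their diagonals deleted. Their operator norms are at most $C\epsilon$. For $j\ne k$ the weight $c_j$ does not depend on $\xi_k$. So, with $D_c=\operatorname{diag}(c_j)$,

$$|\nabla_{\xi_k}\Phi_k|\le C\big(|(MD_cv^t)_k|+|(M^tD_cv)_k|\big).$$

Squaring and summing over $k$ gives at most $C\epsilon^2(|v|^2+|v^t|^2)$, whose expectation is at most $C\epsilon^2\omega^2$. ∎
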